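\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\reg}[1]{{\rm regret}^{\rm #1}_N}

\title{Sharp Constraint Violation Regret of Online ADMM for Time-Varying Convex Programs on Bounded Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine the worst-case constraint violation regret of the online semi-proximal alternating direction method of multipliers when the losses, the right-hand sides and the constraint operators all change with time. The penalty parameter is fixed and the dual step-length lies in $(0,(1+\sqrt5)/2)$. We assume that the domains are fixed and bounded, that the data are uniformly bounded, and that each round is feasible. No Lagrange multiplier, constraint qualification, strong convexity or common feasible point is required. Let $V_f$, $V_c$ and $V_A$ be the total variations of the losses, the right-hand sides and the operators over $N$ rounds. The sums of squared constraint violations and of squared KKT residuals are both
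$$
{\rm O}\big((1+V_f)^{2/3}N^{1/3}+V_c^{1/2}N^{1/2}+V_A^{2/3}N^{2/3}\big),
$$
and they are ${\rm O}(\log N/\log\log N)$ when nothing changes. The constants do not depend on the dimension. For every admissible penalty and step-length, examples for the classical ADMM attain all four rates, the first three for variations of at least constant size and up to the trivial bound ${\rm O}(N)$.
\end{abstract}

\section{Introduction}

In online optimization a player commits to a decision before seeing the data of the current round, and often has time for only one iteration of a solver before the next round begins. We consider the case in which the problem of round $k$ is
\begin{equation}\label{P}
\nu_k=\min\{F_k(w):=f_k(x)+g_k(z)\ :\ E_kw:=A_kx+B_kz=c_k\},\qquad w=(x,z).
\end{equation}
Here $f_k$ and $g_k$ are proper closed convex functions, $A_k$ and $B_k$ are linear operators, and all spaces are finite-dimensional real Hilbert spaces.

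For a single problem of this form a standard solver is the alternating direction method of multipliers (ADMM) \cite{GM,FG}, or its semi-proximal version spADMM \cite{FPST}. Wang and Banerjee \cite{WB} introduced an online ADMM. Zhang, Xiao, Wu and Zhang \cite{ZXWZ} studied the online semi-proximal method with fixed constraints and penalty $\sigma=\sqrt N$, and obtained ${\rm O}(\sqrt N)$ objective and constraint violation regrets. Two of the questions they left open are our starting point. What is the constraint violation regret of spADMM when $\sigma$ is a constant? What happens when $A$, $B$ and $c$ change with time?

Let $\mathcal L^k_\sigma(w;y)=F_k(w)+\ip{y}{E_kw-c_k}+\frac\sigma2\|E_kw-c_k\|^2$. The method is as follows.

\medskip\noindent{\bf Online-spADMM.}
\begin{description}
\item[Step 0] Fix $\sigma>0$, $\tau\in(0,(1+\sqrt5)/2)$ and a starting point $(x^0,z^0,y^0)$. Put $k:=1$.
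\item[Step 1] Play $w^{k-1}=(x^{k-1},z^{k-1})$ and receive the data of round $k$. Choose self-adjoint positive semidefinite operators $\cS_k$ and $\cT_k$.
\item[Step 2] Compute
$$
\begin{array}{l}
x^k\in\arg\min_x\ \mathcal L^k_\sigma(x,z^{k-1};y^{k-1})+\frac12\|x-x^{k-1}\|^2_{\cS_k},\\[3pt]
z^k\in\arg\min_z\ \mathcal L^k_\sigma(x^k,z;y^{k-1})+\frac12\|z-z^{k-1}\|^2_{\cT_k},\\[3pt]
y^k=y^{k-1}+\tau\sigma r^k,\qquad\mbox{where } r^k=E_kw^k-c_k .
\end{array}
$$
\item[Step 3] Increase $k$ by one and return to Step 1.
\end{description}
The choice $\cS_k=0$, $\cT_k=0$ gives the classical ADMM. We make one standing assumption.

\begin{assumption}\label{ass}
All $f_k$ have the same compact domain $X$, all $g_k$ have the same compact domain $Z$, and $w^0\in X\times Z$. For each $k$ there is $\widehat w_k\in X\times Z$ with $E_k\widehat w_k=c_k$. A number $M$ bounds $\|x\|$ and $|f_k(x)|$ on $X$, $\|z\|$ and $|g_k(z)|$ on $Z$, and the norms of $y^0,A_k,B_k,\cS_k,\cT_k$.
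\end{assumption}

With $\lambda^k=y^{k-1}+\sigma r^k$, define the constraint violation, objective and KKT regrets by
$$
\reg{ctr}=\sum_{k=1}^N\|E_kw^{k-1}-c_k\|^2,\qquad
\reg{obj}=\sum_{k=1}^N\big[F_k(w^{k-1})-\nu_k\big],
$$
$$
\reg{kkt}=\sum_{k=1}^N\Big[\|r^k\|^2+{\rm dist}\big(-E_k^*\lambda^k,\partial F_k(w^k)\big)^2\Big].
$$
The objective regret is dynamic: each round is compared with its own optimum. The changes in the data are measured, for $k\ge2$, by
$$
\delta^f_k=\sup_X|f_k-f_{k-1}|+\sup_Z|g_k-g_{k-1}|,\qquad \delta^c_k=\|c_k-c_{k-1}\|,
$$
$$
\delta^A_k=\|A_k-A_{k-1}\|+\|B_k-B_{k-1}\|+\|\cS_k-\cS_{k-1}\|+\|\cT_k-\cT_{k-1}\| .
$$
We set these numbers to zero for $k=1$, and write $V_f$, $V_c$, $V_A$ for their sums over $k\le N$. Variation budgets of this kind were used for losses in \cite{BGZ}.

The closest earlier results are tracking bounds for ADMM. Those of Ling and Ribeiro \cite{LR}, Cao and Liu \cite{CL} and Zhang, Dall'Anese and Hong \cite{ZDH} rest on a linear contraction, obtained from strong convexity or regularization. Simonetto \cite{Sim} treats averaged operators, which need not be contractions. These bounds are expressed through the motion of optimal points or fixed points. Under Assumption \ref{ass}, optimal multipliers need not exist, and when they exist they can jump under an arbitrarily small change of the data. For other online methods with time-varying constraints, typical hypotheses are a Slater condition \cite{CLG,LCWL} or a point feasible in all rounds \cite{SV}. For a fixed problem without multipliers, Ryu, Liu and Yin \cite{RLY} proved asymptotic results for ADMM. Andrews, Carpentier and Taylor \cite{ACT} obtained rates for the augmented Lagrangian method, using the fact that it is a proximal ascent method on the dual function. ADMM lacks this property.

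Our contributions, all under Assumption \ref{ass}, are the following.
\begin{itemize}
\item The constraint violation and KKT regrets are ${\rm O}(\Psi_N)$, and the objective regret is ${\rm O}(\sqrt{N\Psi_N})$, where
\begin{equation}\label{Psi}
\Psi_N=(1+V_f)^{2/3}N^{1/3}+V_c^{1/2}N^{1/2}+V_A^{2/3}N^{2/3}
\end{equation}
(Theorem \ref{main}). The method needs to know neither $N$ nor the variations. Under a uniform Slater condition, $\Psi_N$ can be replaced by $(1+V_f+V_c+V_A)^{2/3}N^{1/3}$.
\item When the data do not change, the constraint violation regret is ${\rm O}(\log N/\log\log N)$ (Theorem \ref{static}). On bounded domains this is far below the ${\rm O}(\sqrt N)$ asked for in \cite{ZXWZ}.
\item The classical ADMM attains each of these constraint violation rates, for variations of at least constant size and up to the trivial bound ${\rm O}(N)$ (Theorem \ref{lower}). In particular, sublinear regret is guaranteed when $V_f+V_c=o(N)$ and $V_A=o(\sqrt N)$, but $V_A={\rm O}(\sqrt N)$ can cause linear regret even if the solution never moves.
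\end{itemize}
The lower bounds concern this method, not all online algorithms. We do not claim that the objective bound is sharp.

The usual proofs compare the iterates with a saddle point. We compare the trajectory with its own past, in two ways. Monotonicity controls the part of the residual that oscillates within $m$ rounds. The subgradient inequality controls the remaining part, by showing that the multiplier cannot oscillate much more than the bounded primal variable. The algebra that admits $\tau<(1+\sqrt5)/2$ is that of \cite{FG,FPST,ZXWZ}. Weighted sums of monotonicity inequalities over time lags are familiar from Zames--Falb multipliers \cite{ZF,LRP}.

Section 2 develops the key inequalities, and Section 3 derives the regret bounds from them. Section 4 treats fixed data. Section 5 gives the examples, and Section 6 concludes.

\section{Key Inequalities of Online-spADMM}

In Sections 2--4 and the Appendix, $C$ and the constants in ${\rm O}(\cdot)$ depend only on $M,\sigma,\tau$. We write $\Delta\xi^k=\xi^k-\xi^{k-1}$ for any sequence, and $\theta=\tau-1$. The subproblems are solvable by compactness, and their optimality conditions are
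\begin{equation}\label{opt}
\begin{array}{l}
u^k:=-A_k^*(\lambda^k-\sigma B_k\Delta z^k)-\cS_k\Delta x^k\in\partial f_k(x^k),\\[3pt]
v^k:=-B_k^*\lambda^k-\cT_k\Delta z^k\in\partial g_k(z^k).
\end{array}
\end{equation}
Define
$$
\|w\|_k^2=\|x\|^2_{\cS_k}+\|z\|^2_{\cT_k}+\sigma\|B_kz\|^2,\qquad
e_k^2=\sigma\|r^k\|^2+\|\Delta w^k\|_k^2,\qquad R_N=\sum_{k=1}^Ne_k^2,
$$
and let $\ip{\cdot}{\cdot}_k$ be the bilinear form of $\|\cdot\|_k$. Then $e_k\le C$ and $\|(u^k,v^k)+E_k^*\lambda^k\|\le Ce_k$. In particular $\reg{kkt}\le CR_N$.

\begin{lemma}\label{basic}
For $k\ge1$, any $w\in X\times Z$ and any $\widehat y$,
\begin{align}
F_k(w^k)-F_k(w)+\ip{\lambda^k}{E_k(w^k-w)}&\le Ce_k,\label{b1}\\
\|y^k-\widehat y\|^2-\|y^{k-1}-\widehat y\|^2&\le2\tau\sigma\ip{\lambda^k-\widehat y}{r^k}.\label{b2}
\end{align}
Moreover, for $1\le i\le j$,
\begin{equation}\label{b3}
\ip{\lambda^k}{r^k}\le C,\qquad \|y^k\|^2+\|\lambda^k\|^2\le Ck,\qquad \sum_{k=i}^j\ip{\lambda^k}{r^k}\ge-Ci .
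\end{equation}
\end{lemma}
\begin{proof}
Inequality \eqref{b1} is the subgradient inequality for \eqref{opt}. The right side of \eqref{b2} exceeds the left side by $\tau(2-\tau)\sigma^2\|r^k\|^2$. Taking $w=\widehat w_k$ in \eqref{b1} gives the first bound in \eqref{b3}. The other two follow by summing \eqref{b2} with $\widehat y=0$.
\end{proof}

Put $Y=1+\max_{k\le N}\|\lambda^k\|$. Then $Y\le C\sqrt N$, and $\|\lambda^k-\lambda^l\|\le C\min\{k-l,Y\}$ for $l\le k$. The error made in comparing rounds $l$ and $k$ will be
$$
\varepsilon(l,k)=\sum_{i=l}^k\big[\delta^f_i+Y\delta^A_i+\min\{k-l,Y\}\,\delta^c_i\big].
$$
For each lag $n\ge1$,
\begin{equation}\label{lag}
\sum_l\varepsilon(l,l+n)\le(n+1)V(n),\qquad\mbox{where } V(n):=V_f+YV_A+\min\{n,Y\}V_c .
\end{equation}

The condition on $\tau$ gives $\theta^2<2-\tau$. Fix $\beta\in(\theta^2,2-\tau)$ and let $\kappa=\min\{2-\tau-\beta,\,1-\theta^2/\beta\}>0$. For $1\le l\le k$ define the nonnegative quantities
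\begin{align*}
W(k,l)&=(\tau\sigma)^{-1}\|y^k-y^l\|^2+\|w^k-w^l\|_k^2+\beta\sigma\|r^k-r^l\|^2+\|\Delta z^k-\Delta z^l\|^2_{\cT_k},\\
D(k,l)&=\sigma\|r^k-r^l\|^2+\|\Delta w^k-\Delta w^l\|_k^2,\\
G(k,l)&=\max\{0,\ip{v^k-v^l}{z^k-z^l}\}.
\end{align*}
All three vanish for $l=k$.

\begin{theorem}\label{pair}
For $2\le l<k\le N$,
\begin{align*}
W(k,l)+\kappa D(k,l)\le{}& W(k-1,l-1)+C\varepsilon(l,k)\\
&+2\big[G(k-1,l)+G(k,l-1)-2G(k,l)-G(k-1,l-1)\big].
\end{align*}
\end{theorem}

The proof is a computation, given in Appendix A. The bracket has no definite sign, but geometric weights on the lag $k-l$ remove it.

\begin{proposition}\label{high}
Let $1\le K<N'\le N$ and $m\ge2$ be integers, and let $\rho=1-1/m$. Then
$$
\sum_{k=K+m}^{N'}e_k^2\le C\Big[1+mV(m)+\frac{N'}{m^2}+\frac1m\sum_{n=1}^{N'-K}\rho^n\|y^{K+n}-y^K\|^2+\frac1{m^2}\sum_{l=K}^{N'-m}\|y^{l+m}-y^l\|^2\Big].
$$
\end{proposition}
\begin{proof}
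Let $\mathcal W_k=\sum_{l=K}^k\rho^{k-l}W(k,l)$, $\mathcal G_k=\sum_{l=K}^k\rho^{k-l}G(k,l)$ and $\mathcal D_k=\sum_{l=K+1}^k\rho^{k-l}D(k,l)$. For $k>K$, multiply Theorem \ref{pair} by $\rho^{k-l}$ and sum over $K<l<k$. Since $1/2\le\rho\le1$, the sum of the brackets is at most
$$
\rho\,\mathcal G_{k-1}+\rho^{-1}\mathcal G_k-2\big(\mathcal G_k-\rho^{k-K}G(k,K)\big)-\mathcal G_{k-1}\le2\rho^{k-K}G(k,K).
$$
Therefore
$$
\mathcal W_k+\kappa\mathcal D_k\le\mathcal W_{k-1}+\rho^{k-K}\big[W(k,K)+4G(k,K)\big]+C\sum_{K<l<k}\rho^{k-l}\varepsilon(l,k).
$$
By \eqref{opt} and the boundedness of the primal iterates,
$$
W(k,K)+4G(k,K)\le C\big[1+\|y^k-y^K\|^2+\varepsilon(K,k)\big].
$$
Sum over $k$, and use $\mathcal W_K=0$, \eqref{lag} and $V(n)\le(1+n/m)V(m)$. This yields
\begin{equation}\label{Dsum}
\sum_{k=K+1}^{N'}\mathcal D_k\le C\Big[m+m^2V(m)+\sum_{n=1}^{N'-K}\rho^n\|y^{K+n}-y^K\|^2\Big].
\end{equation}
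For $k\ge K+m$, with sums over $k-m<l\le k$, we have
$$
mr^k=\sum_l(r^k-r^l)+\frac{y^k-y^{k-m}}{\tau\sigma},\qquad
m\Delta w^k=\sum_l(\Delta w^k-\Delta w^l)+w^k-w^{k-m}.
$$
As $\rho^m\ge1/4$, the Cauchy--Schwarz inequality gives $e_k^2\le8\mathcal D_k/m+C(1+\|y^k-y^{k-m}\|^2)/m^2$. Now sum over $k$ and apply \eqref{Dsum}.
\end{proof}

It remains to control the displacements of the multiplier. Define
$$
P_k=\sum_{i=1}^{k-1}\ip{\lambda^i}{c_{i+1}-c_i},\qquad L_k=F_k(w^k)+\ip{\lambda^k}{r^k}+P_k .
$$

\begin{proposition}\label{low}
For integers $0\le a<b$ and $n\ge1$ with $b+n\le N$,
$$
\sum_{l=a+1}^b\|y^{l+n}-y^l\|^2\le4\tau\sigma\sum_{j=1}^n\sum_{i=1}^j(L_{b+i}-L_{a+i})+C\big[b+n+nR_N+n^2V(n)\big].
$$
\end{proposition}
\begin{proof}
Let $1\le l<k$ and $\varepsilon=\varepsilon(l,k)$. We apply the subgradient inequality of round $l$ at the later iterate $w^k$. By \eqref{opt},
\begin{equation}\label{sub}
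F_l(w^l)-F_l(w^k)\le-\ip{\lambda^l-\sigma B_l\Delta z^l}{E_l(w^l-w^k)}-\ip{\Delta w^l}{w^l-w^k}_l .
\end{equation}
Here $F_l(w^k)=F_k(w^k)+{\rm O}(\varepsilon)$ and
$$
E_l(w^l-w^k)=r^l-r^k-(c_k-c_l)+(E_k-E_l)w^k .
$$
Since $\ip{\lambda^l}{c_k-c_l}=P_k-P_l+{\rm O}(\varepsilon)$, the term of \eqref{sub} that contains $\lambda^l$ equals
$$
\ip{\lambda^k}{r^k}-\ip{\lambda^l}{r^l}-\ip{\lambda^k-\lambda^l}{r^k}+P_k-P_l+{\rm O}(\varepsilon).
$$
Put $Q(l,k)=\frac12\|w^l-w^k\|_k^2+\sigma\ip{B_kz^l}{r^k}$, so that $|Q(l,k)|\le C$. Up to ${\rm O}(\varepsilon)$, the rest of the right side of \eqref{sub} is
$$
\sigma\ip{B_k\Delta z^l}{r^l-r^k}-\ip{\Delta w^l}{w^l-w^k}_k
=Q(l-1,k)-Q(l,k)+\sigma\ip{B_k\Delta z^l}{r^l}-\tfrac12\|\Delta w^l\|_k^2 .
$$
The last two terms add up to at most $\frac\sigma2\|r^l\|^2$. Hence
$$
\ip{\lambda^k-\lambda^l}{r^k}\le L_k-L_l+Q(l-1,k)-Q(l,k)+\tfrac12e_l^2+C\varepsilon(l,k).
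$$
Sum this over $a<l\le b$ and $l<k\le l+n$. For fixed $l$, use \eqref{b2} with $\widehat y=\lambda^l$, together with $y^l-\lambda^l=\theta\sigma r^l$. The sum of the left sides over $k$ is then at least
$$
\frac{\|y^{l+n}-\lambda^l\|^2-\|y^l-\lambda^l\|^2}{2\tau\sigma}\ge\frac{\|y^{l+n}-y^l\|^2}{4\tau\sigma}-Ce_l^2 .
$$
For fixed $k$ the $Q$ terms telescope in $l$, so in total they contribute at most $C(b+n)$. The errors contribute at most $Cn^2V(n)$ by \eqref{lag}. Finally, $\sum_{l=a+1}^b(L_{l+j}-L_l)=\sum_{i=1}^j(L_{b+i}-L_{a+i})$ for each $j\le n$.
\end{proof}

The obvious bound $P_k\le YV_c$ may be of order $\sqrt N\,V_c$. Feasibility of the individual rounds gives a better one.

\begin{proposition}\label{work}
For $k\le N$ one has $P_k\le C\big[YV_A+\min\{YV_c,\sqrt{NV_c}\}\big]$.
\end{proposition}
\begin{proof}
It suffices to prove $P_k\le C(YV_A+\sqrt{NV_c})$ when $V_c>0$. Let $\gamma=\min\{1,\sqrt{V_c/N}\}$. Form moving averages of the feasible points and right-hand sides:
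$$
(\bar w_1,\bar c_1)=(\widehat w_1,c_1),\qquad(\bar w_{i+1},\bar c_{i+1})=(1-\gamma)(\bar w_i,\bar c_i)+\gamma(\widehat w_i,c_i).
$$
The vectors $\xi_i=c_i-\bar c_i$ and $\zeta_i=E_i\bar w_i-\bar c_i$ vanish for $i=1$ and satisfy
$$
\xi_{i+1}=(1-\gamma)\xi_i+c_{i+1}-c_i,\qquad\zeta_{i+1}=(1-\gamma)\zeta_i+(E_{i+1}-E_i)\bar w_{i+1}.
$$
Thus $\sum_i\|\xi_i\|\le V_c/\gamma$, $\sum_i\|\zeta_i\|\le CV_A/\gamma$, and $\|\xi_k\|\le\min\{V_c,C\}\le C\sqrt{V_c}$. Summation by parts gives
$$
P_k=\ip{\lambda^k}{\xi_k}-\sum_{i=2}^k\ip{\Delta\lambda^i}{\xi_i}+\gamma\sum_{i=1}^{k-1}\ip{\lambda^i}{\xi_i}.
$$
Since $\bar w_i\in X\times Z$, inequality \eqref{b1} shows that
$$
\ip{\lambda^i}{\xi_i}=\ip{\lambda^i}{E_i(w^i-\bar w_i)+\zeta_i-r^i}\le C+Y\|\zeta_i\|-\ip{\lambda^i}{r^i}.
$$
By \eqref{b3} and $\|\Delta\lambda^i\|\le C$, we obtain $P_k\le C(\sqrt{NV_c}+V_c/\gamma+\gamma N+YV_A)$. The claim follows because $V_c\le CN$.
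\end{proof}

\section{Regret Analysis}

We now combine the three propositions and choose the time scale $m$.

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold, and let $\Psi_N$ be given by \eqref{Psi}.
\begin{itemize}
\item[(i)] Every sequence generated by Online-spADMM satisfies
$$
R_N+\reg{ctr}+\reg{kkt}\le C\min\{N,\Psi_N\},\qquad\reg{obj}\le C\sqrt{N\Psi_N}.
$$
\item[(ii)] Suppose in addition that, for some $\varsigma>0$ and all $k$, the set $E_k(X\times Z)$ contains the closed ball of radius $\varsigma$ about $c_k$. Then (i) holds with $(1+V_f+V_c+V_A)^{2/3}N^{1/3}$ in place of $\Psi_N$, and with $C$ depending also on $\varsigma$.
\end{itemize}
\end{theorem}
\begin{proof}
Put $\Gamma=\min\{YV_c,\sqrt{NV_c}\}$ and let $2\le m<N$. Apply Proposition \ref{high} with $K=1$ and $N'=N$. The first $m$ terms of $R_N$ add up to at most $Cm$, and $\|y^{1+n}-y^1\|^2\le Cn$ by \eqref{b3}. So
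$$
R_N\le C\Big[m+mV(m)+\frac N{m^2}+\frac1{m^2}\sum_{l=1}^{N-m}\|y^{l+m}-y^l\|^2\Big].
$$
By \eqref{b3} and Proposition \ref{work}, $L_k\le C(1+YV_A+\Gamma)$ for all $k$. For $i\le m$ we have $\|\lambda^i\|\le C\min\{m,Y\}$, and hence $L_i\ge-C(m+V(m))$. Proposition \ref{low} with $a=0$, $b=N-m$, $n=m$ now gives
$$
R_N\le C\big[m+mV(m)+N/m^2+\Gamma+R_N/m\big].
$$
If $m$ exceeds a suitable constant, the last term is absorbed by the left side, and
\begin{equation}\label{master}
R_N\le C\big[N/m^2+m(1+V_f+YV_A)+m\min\{m,Y\}V_c+\Gamma\big].
\end{equation}
For smaller $m$, and for $m\ge N$, \eqref{master} follows from $R_N\le CN$. By rounding, it holds for every real $m>0$.

For (i), use $Y\le C\sqrt N$ and take
$$
m=\min\Big\{\Big(\frac N{1+V_f+\sqrt NV_A}\Big)^{1/3},\ \Big(\frac N{V_c}\Big)^{1/4}\Big\},
$$
where $N/0=\infty$. Then \eqref{master} gives $R_N\le C\Psi_N$.

For (ii), if $\lambda^k\ne0$, choose $w$ in \eqref{b1} with $E_kw=c_k-\varsigma\lambda^k/\|\lambda^k\|$. This gives $\ip{\lambda^k}{r^k}\le C-\varsigma\|\lambda^k\|$. By \eqref{b2}, either $\|y^k\|\le\|y^{k-1}\|$ or $\|\lambda^k\|\le C/\varsigma$. Since $\|y^k-\lambda^k\|\le C$, induction gives $Y\le C(1+1/\varsigma)$. Let $U=1+V_f+V_c+V_A$ and note that $U\le CN$. Taking $m=(N/U)^{1/3}$ in \eqref{master} gives $R_N\le CU^{2/3}N^{1/3}$.

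It remains to pass from $R_N$ to the regrets. For $k\ge2$ we have $\|E_kw^{k-1}-c_k\|\le\|r^{k-1}\|+C(\delta^A_k+\delta^c_k)$, and $\delta^A_k,\delta^c_k\le C$. Hence
\begin{equation}\label{ctr}
\reg{ctr}\le C(1+R_N+V_A+V_c).
\end{equation}
Taking a solution of \eqref{P} in \eqref{b1} gives $F_k(w^k)-\nu_k\le Ce_k-\ip{\lambda^k}{r^k}$. Together with \eqref{b3} and $F_k(w^{k-1})\le F_{k-1}(w^{k-1})+\delta^f_k$, this yields
$$
\reg{obj}\le C\big(1+V_f+\sqrt{NR_N}\big).
$$
Each variation is at most $CN$, so the additional terms are dominated by the stated bounds. The bound $CN$ is immediate from Assumption \ref{ass}.
\end{proof}

\begin{remark}\rm
\begin{itemize}
\item[a)] The ordering $\cS_1\succeq\cS_2\succeq\cdots$ assumed in \cite{ZXWZ} is not needed. For example, the theorem covers the linearized method with $\cS_k=\alpha I-\sigma A_k^*A_k$ and $\cT_k=\alpha I-\sigma B_k^*B_k$, for a fixed sufficiently large $\alpha$.
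\item[b)] The restriction $V_A=o(\sqrt N)$ comes from the growth of the multiplier, and it disappears if the multiplier is reset. Suppose a number $V\in[1,N]$ with $V_f+V_c+V_A\le V$ is known, and reset $y$ to zero every $H=\lceil(N/V)^{2/3}\rceil$ rounds. Apply Theorem \ref{main} to each epoch and use H\"older's inequality. The resulting constraint violation regret is at most
$$
C\big[NH^{-2/3}+V^{2/3}(NH)^{1/3}+\sqrt{NV}\big]\le CN^{5/9}V^{4/9}.
$$
\end{itemize}
\end{remark}

\section{Regret of spADMM for a Fixed Problem}

When nothing changes, the method is the spADMM of \cite{FPST}, and Theorem \ref{main} gives $R_N\le CN^{1/3}$. Letting the time scale grow along the run gives much more.

\begin{theorem}\label{static}
Let Assumption \ref{ass} hold with $V_f=V_c=V_A=0$, and let $N\ge3$. Then
$$
\reg{ctr}+\reg{kkt}\le C\,\frac{\log N}{\log\log N}.
$$
\end{theorem}
\begin{proof}
By \eqref{ctr} it suffices to bound $R=R_N$, and we may assume that $R$ exceeds a large constant. Let $h=\lceil R^{1/4}\rceil$. We drop the round index from the data and define
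$$
p(t)=\min_{w\in X\times Z}\{F(w)+t\|Ew-c\|^2\},\qquad t>0 .
$$
This function is nondecreasing, and $|p|\le2M$ because the problem is feasible. Note that $P_k=0$. Applying \eqref{b1} at a minimizer defining $p(t')$, and using \eqref{b3}, we get
\begin{equation}\label{Lup}
L_k\le p(t')+\|\lambda^k\|^2/(4t')+Ce_k\le p(t')+Ck/t'+Ce_k .
\end{equation}
From $F(w^k)\ge p(t)-t\|r^k\|^2$ and \eqref{b3}, we get, for $i\ge1$ and $K+i\le N$,
\begin{equation}\label{Llow}
\frac1K\sum_{a=0}^{K-1}L_{a+i}\ge p(t)-C\,\frac{tR+i}K .
\end{equation}

Fix an integer $j\ge11$ such that $K=h^j$ satisfies $3K<N$. Put
$$
N'=\min\{N,3hK\},\qquad m=\lceil\sqrt{hK}\rceil,\qquad\Pi_j=p(h^{j+2})-p(h^{j-5}).
$$
Let $n\le K$ and $K\le b\le N'-n$. Average Proposition \ref{low} over $a=0,\dots,K-1$. Use \eqref{Lup} with $t'=h^{j+2}$, \eqref{Llow} with $t=h^{j-5}$, and the bounds $R\le h^4$ and $\sum_{i\le n}e_{b+i}\le\sqrt{nR}$. We obtain
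\begin{align}
\sum_{l=K}^b\|y^{l+n}-y^l\|^2&\le C\big[b+nh^4+n^{3/2}h^2+n^2(\Pi_j+1/h)+n^3/K\big]\notag\\
&\le Cb+CK(1+h\Pi_j)(1+n/m)^3 .\label{disp}
\end{align}
The second line holds because $K\ge h^{11}$ makes each of $mh^4$, $m^{3/2}h^2$, $m^2/h$ and $m^3/K$ at most $CK$.

Now apply Proposition \ref{high} with each of the starting indices $K,\dots,2K$, and average. In its first sum, the lags $n\le K$ contribute at most $C(1+h\Pi_j)$, by \eqref{disp} with $b=2K$. Since $\|y^{l+n}-y^l\|\le Cn$ and $m\le2K^{6/11}$, the lags $n>K$ contribute at most $Cm^2\exp(-K/(2m))\le C$. Its second sum is controlled by \eqref{disp} with $n=m$ and $b=N'-m$. Also $N'/m^2\le3$ and $m\le K$. Therefore
$$
\sum_{3K<k\le N'}e_k^2\le C(1+h\Pi_j).
$$
There are at most $\log N/\log h$ such blocks, and $\sum_j\Pi_j\le28M$. The blocks cover all $k\le N$ with $k>3h^{11}$. By Theorem \ref{main}, the earlier terms add up to at most $Ch^{11/3}$. Thus
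$$
R\le C\big(R^{11/12}+\log N/\log R\big).
$$
For large $R$ this gives $R\log R\le C\log N$, which proves the theorem.
\end{proof}

\section{Examples and Lower Bounds}

\begin{theorem}\label{lower}
Fix $\sigma>0$ and $\tau\in(0,(1+\sqrt5)/2)$. There are positive constants $M,c_0,N_0$, depending only on $\sigma$ and $\tau$, with the following property. For all $N\ge N_0$ and $V\ge1$, each of the statements below holds for the classical ADMM on some polyhedral instance satisfying Assumption \ref{ass}.
\begin{itemize}
\item[(i)] $V_f\le MV$, $V_c=V_A=0$, and $\reg{ctr}\ge c_0\min\{N,V^{2/3}N^{1/3}\}$. The Slater condition of Theorem \ref{main}(ii) holds with $\varsigma=1$.
\item[(ii)] $V_c\le MV$, $V_f=V_A=0$, and $\reg{ctr}\ge c_0\min\{N,V^{1/2}N^{1/2}\}$.
\item[(iii)] $V_A\le MV$, $V_f=V_c=0$, and $\reg{ctr}\ge c_0\min\{N,V^{2/3}N^{2/3}\}$.
\item[(iv)] $V_f=V_c=V_A=0$, and $\reg{ctr}\ge c_0\log N/\log\log N$.
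\end{itemize}
The instances in (i)--(iii) have at most four variables. In (iv) the dimension grows with $N$. In (i) and (iii) the origin is the unique solution of every round.
\end{theorem}

The rest of this section proves the theorem. Multiplying the losses and $y^0$ by $\sigma$ turns a run with penalty $1$ into a run with penalty $\sigma$ and the same primal iterates. So we take $\sigma=1$. All constants below, including those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $\tau$.

Every example has $z=(s,t)$ and the form
$$
\min\ \ip{\varphi_k}{x}+g(s,t)\quad\mbox{s.t.}\quad s-x=0,\quad t+D_ks=b_k .
$$
Write $y=(y_1,\eta)$. Data and starting values that are not specified are zero. The $x$-step gives $x^k=s^{k-1}+y_1^{k-1}-\varphi_k$. Put
$$
q^k=t^k+D_ks^k-b_k,\qquad\mu^k=\eta^{k-1}+q^k,\qquad\mbox{so that}\quad\eta^k=\eta^{k-1}+\tau q^k .
$$
The $z$-subproblem is strongly convex. Its solution is characterized by the condition
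\begin{equation}\label{red}
(s^k,t^k)\ \mbox{ minimizes }\ g(s,t)+\ip{\varphi_k+\Delta s^k}{s}+\ip{\mu^k}{t+D_ks}.
\end{equation}
We also have $y_1^k=(1-\tau)y_1^{k-1}+\tau(\varphi_k+\Delta s^k)$. In each example $s^k$ and $\varphi_k$ are bounded by a constant, and therefore so are $y_1^k$ and $x^k$. Restricting $x$ to a polytope of bounded radius that contains the origin and all $x^k$ changes no iterate. This provides the compact domain $X$.

\subsection{Changing losses}

ADMM rotates slowly between two nearly parallel subspaces, a mechanism used for lower bounds in \cite{DY}. We drive this rotation at its own frequency. Let $\omega\in(0,1]$, and define $\alpha\in(0,\pi/2)$ by $2\sin(\alpha/2)=\sqrt\tau\,\omega$. Take
$$
g(s,t)=4|t-\omega s|\ \mbox{ on }[-1,1]^2,\qquad\varphi_k=-\omega^2\sin(k\alpha)-\sin\alpha .
$$
We claim that $s^k=\sin(k\alpha)$ and $t^k=\omega s^k$. For these sequences, $\Delta s^{k+1}-\Delta s^k=-\tau\omega^2s^k=-\omega\Delta\eta^k$. Hence $\Delta s^k=\sin\alpha-\omega\eta^{k-1}$. It follows that $\varphi_k+\Delta s^k=-\omega\mu^k$ and $|\mu^k|\le2\sqrt\tau+1<4$. The function in \eqref{red} is therefore $4|t-\omega s|+\mu^k(t-\omega s)$. It is nonnegative and vanishes at $(s^k,t^k)$, which proves the claim.

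We have $|\varphi_k-\varphi_{k-1}|\le2\omega^3$, so $V_f\lesssim\omega^3N$. Also $|\varphi_k|\le3\omega$, so the origin is the unique solution. The Slater condition holds because $E_k(X\times Z)\supseteq[-1,1]^2$. Finally,
\begin{equation}\label{sin}
\reg{ctr}\ge\omega^2\sum_{k=0}^{N-1}\sin^2(k\alpha)\ge\frac{\omega^2}2\Big(N-\frac1{\sin\alpha}\Big).
\end{equation}
The choice $\omega=\min\{1,(V/N)^{1/3}\}\ge N^{-1/3}$ proves (i).

\subsection{Changing right-hand sides}

Here the multiplier builds up slowly and then has to unwind. Let $J=\lfloor\min\{V,N/5\}\rfloor$ and $n=\lfloor\sqrt{N/(5J)}\rfloor$. Take
$$
g(s,t)=\max\{1-4nt,0\}\ \mbox{ on }\{0\}\times[0,2],\qquad t^0=1/(4n),\qquad\eta^0=1 .
$$
A cycle consists of $4n^2$ rounds with $b_k=0$, followed by $n$ rounds with $b_k=1+1/(4n)$. Run $J$ cycles, which takes at most $N$ rounds, and then keep $b_k$ constant. Thus $V_c\le3V$.

The point $t^k=1/(4n)$ satisfies \eqref{red} whenever $\mu^k\in[0,4n]$. With this choice, $\eta^k$ rises from $1$ to $1+\tau n$ and returns to $1$ in each cycle. So $\mu^k\in[0,2+\tau n]\subset[0,4n]$, and these are the actual iterates during the cycles. Each cycle has $n$ rounds with violation at least $1$. Hence $\reg{ctr}\ge Jn\gtrsim\sqrt{NJ}$, which proves (ii).

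\subsection{Changing operators}

A multiplier of size $\sqrt N$ turns a small change of $B_k$ into the driving force of Section 5.1. Let $\Lambda=\sqrt{\tau N}$, $t=(t_1,t_2)$ and $D_ks=(0,d_ks)$. There is no linear term in $x$, and
$$
g(s,t)=4|t_1-\omega s|-\Lambda t_2\ \mbox{ on }[-1,1]^2\times[-6/\Lambda,6/\Lambda].
$$
Set $d_k=0$ for $k\le k_0=\lfloor N/2\rfloor$. During these rounds $s^k=t_1^k=0$, and $t_2^k$ is the projection of $\Lambda-\eta_2^{k-1}$ onto $[-6/\Lambda,6/\Lambda]$. So $\eta_2$ increases by $6\tau/\Lambda$ per round until $|\Lambda-\eta_2|\le6/\Lambda$, which takes at most $N/6+1$ rounds. Afterwards $\Lambda-\eta_2$ is multiplied by $1-\tau$ in each round. For large $N$ we conclude that $|\Lambda-\eta_2^{k_0}|\le3/\Lambda$.

For $k>k_0$ set $d_k=\varphi_{k-k_0}/\Lambda$, where $\varphi$ is the sequence of Section 5.1. Then $|d_k|\le3/\Lambda$. Let $(s^k,t_1^k)$ be the trajectory of Section 5.1 delayed by $k_0$ rounds, and let $t_2^k=\Lambda-\eta_2^{k-1}-d_ks^k$. Then $\mu_2^k=\Lambda$, the number $\Lambda-\eta_2$ continues to be multiplied by $1-\tau$, and $|t_2^k|\le6/\Lambda$. In \eqref{red} the terms in $t_2$ cancel, and the function of Section 5.1 remains. So these are the iterates.

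On the feasible set the objective is $4\omega|s|+\Lambda d_ks$, so the origin is the unique solution. As in \eqref{sin}, the regret is $\gtrsim\omega^2N$ whenever $\omega\ge N^{-1/3}$. Moreover $V_A\le(3\omega+2\omega^3N)/\Lambda$. The choice $\omega=\min\{1,(V/\sqrt N)^{1/3}\}$ proves (iii).

\subsection{Fixed data}

We first construct a block in which $s$ stays at zero for $K$ rounds, then oscillates, and finally returns to zero. Let $\omega>0$ be small, let $K\ge1$ be an integer, and put $\eta^*=2\tau\omega K+3$. Take
$$
g(s,t)=(t-\omega s)-\eta^*t\quad\mbox{on the triangle with vertices }(0,2\omega),\ (1,\omega),\ (-1,-\omega).
$$
The triangle contains the origin. On it, $t-\omega s\ge0$ and $|g|\lesssim\omega^2K+\omega$. Put
$$
\xi^k=\eta^k-\eta^*,\qquad\chi^k=\xi^{k-1}+t^k,\qquad\zeta^k=(s^k,\xi^k/\sqrt\tau).
$$
The function in \eqref{red} is $(t-\omega s)+\chi^kt+s\Delta s^k$. Direct expansion gives
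\begin{equation}\label{energy}
\|\zeta^{k-1}\|^2-\|\zeta^k\|^2=(\Delta s^k)^2+(2-\tau)(t^k)^2-2(s^k\Delta s^k+\chi^kt^k).
\end{equation}
The same identity holds for the difference of two runs. In that case the last parenthesis is nonpositive, by monotonicity of $\partial g$. Since $\Delta\zeta^k=(\Delta s^k,\sqrt\tau\,t^k)$, the map $\zeta^{k-1}\mapsto\zeta^k$ is averaged. We use the following standard facts about an averaged map on a Euclidean space with a fixed point \cite{BC}: its fixed points form a convex set, every orbit converges to one of them, and the step lengths along an orbit do not increase.

If $\Delta s^k=0$ and $\chi^k\le-2$, comparison of the three vertices shows that $(0,2\omega)$ is a minimizer in \eqref{red}. Hence $(s^k,t^k)=(0,2\omega)$ for $1\le k\le K$, and $\|\zeta^K\|=3/\sqrt\tau$. All steps therefore have length at most $2\sqrt\tau\,\omega$.

If $\|\zeta^{k-1}\|\le1/2$, then
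\begin{equation}\label{lin}
s^k=\frac{s^{k-1}-\omega\xi^{k-1}}{1+\omega^2},\qquad t^k=\omega s^k,\qquad\Delta s^k=-\omega\chi^k .
\end{equation}
Indeed, this point has $|s^k|\le1$ and $|\chi^k|\le1$, and the function in \eqref{red} becomes $(1+\chi^k)(t-\omega s)$. In this regime the last parenthesis of \eqref{energy} vanishes, and $(s^k,\chi^k)=(s^{k-1},\xi^{k-1})+{\rm O}(\omega\|\zeta^{k-1}\|)$. Thus
\begin{equation}\label{decay}
\|\zeta^{k-1}\|^2-\|\zeta^k\|^2\asymp\|\Delta\zeta^k\|^2\asymp\omega^2\|\zeta^{k-1}\|^2 .
\end{equation}
So $0$ is an isolated fixed point, hence the only one, and $\zeta^k\to0$.

Let $k^*>K$ be the first index with $\|\zeta^{k^*}\|\le1/2$. Then $\|\zeta^{k^*}\|\ge1/4$. By \eqref{decay} the next step has length $\gtrsim\omega$, and so do all earlier steps. Comparison with the fixed point in \eqref{energy} gives $\sum_{k>K}\|\Delta\zeta^k\|^2\lesssim1$. Therefore
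\begin{equation}\label{time}
k^*-K\lesssim\omega^{-2},\qquad(s^k)^2\le\exp\big(-c_1\omega^2(k-k^*)\big)\quad\mbox{for }k\ge k^*,
\end{equation}
with a constant $c_1>0$.

By \eqref{decay}, $\|\zeta^k\|^2$ drops by at least $1/32$ over an interval $I$ of ${\rm O}(\omega^{-2})$ rounds following $k^*$. On $I$, \eqref{lin} gives $\Delta s^{k+1}-\Delta s^k=-\omega(t^{k+1}+\theta t^k)$. Summation by parts then yields $\sum_I(\Delta s^k)^2\le{\rm O}(\omega)+2\sum_I(t^k)^2$. With \eqref{energy} we obtain, for small $\omega$,
\begin{equation}\label{gain}
\sum_{k\in I}(t^k)^2\gtrsim1 .
\end{equation}

Now let $J$ be large, and take the direct sum of $J$ blocks with $\omega_j=J^{-j}$ and $K_j=J^{2j-1}$, $j=1,\dots,J$. The blocks evolve independently. The loss of each block is ${\rm O}(1/J)$ in absolute value, so the total loss is bounded by a constant. The same is true of $\|t\|$.

At a time $k>K_1$, let $j$ be the largest index with $K_j<k$. Then $s_i^k=0$ for $i>j$, and $|s_j^k|\le1$. For $i<j$,
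$$
\omega_i^2(k-k_i^*)\ge J^{2(j-i)-1}-{\rm O}(1)\ge j-i,
$$
so $(s_i^k)^2\le\exp(-c_1(j-i))$ by \eqref{time}. Hence $\|s^k\|$ is bounded independently of $J$. Restrict $s$ to a polytope of bounded radius that contains the origin and all $s^k$. No iterate changes, and Assumption \ref{ass} holds with $M$ independent of $J$.

By \eqref{time} and \eqref{gain}, the regret is $\gtrsim J$ after ${\rm O}(J^{2J})$ rounds. Taking $J$ as large as the horizon permits gives $J\gtrsim\log N/\log\log N$. This proves (iv) and completes the proof of Theorem \ref{lower}. \hfill$\Box$

\section{Conclusions}

For feasible rounds with bounded domains and bounded data, we have found the worst-case order of the constraint violation regret of Online-spADMM with a fixed penalty. A bounded amount of change costs $N^{1/3}$ in the losses, $N^{1/2}$ in the right-hand sides and $N^{2/3}$ in the operators. With no change the cost is $\log N/\log\log N$. Three questions remain: the sharp order of the dynamic objective regret, the best dependence of the bounds on $\sigma$, and the effect of rounds that are infeasible.

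\section*{Appendix A. Proof of Theorem \ref{pair}}

Fix $2\le l<k$ and put $\varepsilon=\varepsilon(l,k)$. Write $A,B,\cS,\cT$ for the operators of round $k$. For any sequence $\xi^j$, write $\xi=\xi^k-\xi^l$ and $\xi'=\xi^{k-1}-\xi^{l-1}$. The following relations are exact:
$$
\Delta w=w-w',\qquad y=y'+\tau\sigma r,\qquad\lambda=y'+\sigma r,\qquad\lambda-\lambda'=\sigma(r+\theta r').
$$
By \eqref{opt}, the relations
$$
u=-A^*(\lambda-\sigma B\Delta z)-\cS\Delta x,\qquad v=-B^*\lambda-\cT\Delta z,\qquad v'=-B^*\lambda'-\cT\Delta z'
$$
hold up to errors of norm at most $CY\sum_{i=l}^k\delta^A_i\le C\varepsilon$. These errors will be paired only with bounded primal vectors. In addition,
$$
\|Ax+Bz-r\|\le C\sum_{i=l}^k(\delta^A_i+\delta^c_i),\qquad\|\lambda-\sigma B\Delta z\|\le C\min\{k-l,Y\},
$$
and the product of these two bounds is ${\rm O}(\varepsilon)$. Consequently
\begin{align*}
2\ip ux+2\ip vz={}&-2\ip{\lambda-\sigma B\Delta z}{r}-2\ip{\Delta w}{w}_k+{\rm O}(\varepsilon)\\
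={}&\frac{\|y'\|^2-\|y\|^2}{\tau\sigma}-(2-\tau)\sigma\|r\|^2+2\sigma\ip{B\Delta z}{r}\\
&+\|w'\|_k^2-\|w\|_k^2-\|\Delta w\|_k^2+{\rm O}(\varepsilon).
\end{align*}
Similarly, by Young's inequality,
\begin{align*}
2\ip{v-v'}{\Delta z}={}&-2\sigma\ip{r+\theta r'}{B\Delta z}-2\ip{\cT(\Delta z-\Delta z')}{\Delta z}+{\rm O}(\varepsilon)\\
\le{}&-2\sigma\ip{B\Delta z}{r}+\beta\sigma\|r'\|^2+\frac{\theta^2}\beta\|\Delta w\|_k^2+\|\Delta z'\|^2_{\cT}-\|\Delta z\|^2_{\cT}+C\varepsilon .
\end{align*}
Add these two displays. In the primed terms, replace the operators of round $k$ by those of round $k-1$, at a cost of ${\rm O}(\delta^A_k)$. We obtain
$$
W(k,l)+\kappa D(k,l)\le W(k-1,l-1)-2\big[\ip ux+\ip vz+\ip{v-v'}{\Delta z}\big]+C\varepsilon .
$$

It remains to bound the bracket from below. Adding the subgradient inequalities of $f_k$ at $x^k$ and of $f_l$ at $x^l$ gives $\ip ux\ge-2\sup_X|f_k-f_l|\ge-2\varepsilon$. The same argument for $g$ shows that $H(i,j):=\ip{v^i-v^j}{z^i-z^j}$ satisfies
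$$
G(i,j)-2\varepsilon\le H(i,j)\le G(i,j)\qquad\mbox{for }l-1\le j\le i\le k .
$$
Finally, $\ip vz=H(k,l)$, and bilinearity gives
\begin{align*}
\ip{v-v'}{\Delta z}={}&H(k,k-1)+H(l,l-1)+H(k,l)+H(k-1,l-1)\\
&-H(k-1,l)-H(k,l-1).
\end{align*}
Replace each $H$ by $G$, at a cost of ${\rm O}(\varepsilon)$, and discard the nonnegative terms $G(k,k-1)$ and $G(l,l-1)$. This proves the theorem. \hfill$\Box$

\end{document}
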